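# A Short Proof for DADS Under Unknown Input Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the theorem of Karafyllis and Krstic on Deadzone-Adapted Disturbance Suppression (DADS) under unknown input coefficients. The plant is control-affine and satisfies their two Lyapunov-type assumptions. Its disturbances and parameters are matched and bounded, and its input coefficients are bounded below by a positive constant. None of the bounds is known to the controller. We obtain all three estimates of the theorem for the original feedback law. One non-increasing function, a sum of two squares, gives both the bound on the adaptive gain and the convergence to the deadzone. Neither a comparison lemma nor Barbălat's lemma is needed. The functions in the estimates are explicit, and the input coefficients need only be locally bounded from above.

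**Keywords:** Robust Adaptive Control, Deadzone, Lyapunov Function, Matching Condition.

## 1. Introduction

A bounded disturbance can make the gain of an adaptive controller drift. Classical remedies include leakage and projection (see [3]), nonlinear damping (see [10]) and a deadzone in the update law (see [11]). The DADS scheme of Karafyllis and Krstic [5, 6] uses nonlinear damping with a single dynamic gain, which grows only while a Lyapunov function exceeds a prescribed level. In [8] they extended the scheme to matched systems with unknown, time-varying input coefficients of known sign. Their theorem provides a transient estimate for the plant state, a bound on the gain, and convergence to the prescribed sublevel set.

The proof in [8] first derives a dissipation inequality from six families of Young inequalities. The transient estimate then comes from a $KL$ comparison lemma. The gain is bounded by means of a decay lemma from [7] and a case analysis, according to whether the gain crosses a threshold. That bound is afterwards regularized to make it continuous. Convergence follows from Barbălat's lemma. The recent work [4] on strict-feedback systems proceeds similarly, with a lemma from [6] for the gain and Barbălat's lemma for convergence. (Our comparisons refer to the arXiv version of [8], and we know the lemma from [6] only through its use in [4].)

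Here we shorten each stage. The dissipation inequality follows from one Cauchy–Schwarz inequality and two completions of a square. One monotone function then gives both a continuous bound on the gain and convergence. The transient estimate follows by integrating a constant bound on a derivative.

Several ingredients are borrowed. The controller, the form of the dissipation inequality and the splitting of the unknown parameter at the current value of the gain are from [8]. The closest precedent for our monotone function is the analysis of $\lambda$-tracking by Ilchmann and Ryan [2]. There one differentiates the squared distance to the deadzone and estimates the result through the derivative of the gain. Adding a squared gain error to a Lyapunov function is classical (see [10]), and the distance to the deadzone was studied as an output of a scalar DADS loop in [1]. The transient estimate uses the sublevel-set argument familiar from input-to-state stability (see [13]). Our contribution is the particular function (4.4), the use of its limit in place of Barbălat's lemma, and the shorter derivations of the remaining estimates.

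Section 2 states the theorem. Section 3 evaluates its bounds for the double integrator. The whole proof is in Section 4.

**Notation and Basic Notions.** We use the following conventions.

* $\mathbb{R}_+=[0,+\infty)$ and $x^+=\max(x,0)$. The Euclidean norm is $|\cdot|$, a prime denotes transposition, and $\nabla V$ is a row vector.
* $L^\infty$ and $L^\infty_{loc}$ consist of the measurable functions that are essentially bounded on $\mathbb{R}_+$ and on bounded intervals, respectively. The essential supremum norm is $\|\cdot\|_\infty$.
* $K_\infty$ is the set of increasing homeomorphisms of $\mathbb{R}_+$. A continuous function $\omega:\mathbb{R}_+^2\to\mathbb{R}_+$ is of class $KL$ if $\omega(\cdot,t)$ is increasing and vanishes at $0$, while $\omega(s,\cdot)$ is non-increasing and tends to $0$.
* A continuous function $U:\mathbb{R}^n\to\mathbb{R}_+$ is positive definite if it vanishes exactly at $0$. It is radially unbounded if its sublevel sets are compact.

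We quote only two textbook facts, both of which also underlie the proof in [8].

**(F1)** (Lemma 4.3 in [9].) If $U:\mathbb{R}^n\to\mathbb{R}_+$ is continuous, positive definite and radially unbounded, then $\alpha_1(|y|)\le U(y)\le\alpha_2(|y|)$ on $\mathbb{R}^n$ for some $\alpha_1,\alpha_2\in K_\infty$.

**(F2)** (Appendix C in [12].) Let $F:\mathbb{R}_+\times\mathbb{R}^N\to\mathbb{R}^N$ be measurable in $t$. Suppose that on each compact set it is bounded and Lipschitz in $x$, uniformly for almost all $t$. Then $\dot x=F(t,x)$, $x(0)=x_0$ has a unique maximal, locally absolutely continuous solution on an interval $[0,T)$. If this solution is bounded, then $T=+\infty$.

## 2. Main Result

The plant is

$$\dot y=f(y)+\sum_{i=1}^m g_i(y)\big(b_iu_i+\varphi_i'(y)\theta+A_i'(y)d\big) \tag{2.1}$$

with state $y\in\mathbb{R}^n$ and control $u\in\mathbb{R}^m$. The signals $\theta(t)\in\mathbb{R}^p$, $d(t)\in\mathbb{R}^q$ and $b(t)\in(0,+\infty)^m$ are unknown. The mappings $f,g_i:\mathbb{R}^n\to\mathbb{R}^n$, $\varphi_i:\mathbb{R}^n\to\mathbb{R}^p$ and $A_i:\mathbb{R}^n\to\mathbb{R}^q$ are smooth, with $f(0)=0$ and $\varphi_i(0)=0$. The assumptions are those of [8].

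**Assumption (A):** *For some smooth, positive definite, radially unbounded $V,Q:\mathbb{R}^n\to\mathbb{R}_+$, some smooth $s_i:\mathbb{R}^n\to\mathbb{R}_+$, $\delta_i:\mathbb{R}^n\to\mathbb{R}$ and some $\sigma\in\mathbb{R}$, we have on $\mathbb{R}^n$*

$$\nabla Vf\le -Q+\sum_{i=1}^m\big(\sigma\delta_iw_i+s_iw_i^2\big),\qquad\text{where } w_i:=\nabla Vg_i. \tag{2.2}$$

**Assumption (B):** *For some smooth $\mu:\mathbb{R}^n\to(0,+\infty)$ and some $\Lambda\ge0$, we have on $\mathbb{R}^n$*

$$\sum_{i=1}^m|\varphi_i|^2\le\mu\,(Q+\Lambda). \tag{2.3}$$

**Remark 1:** By (F1), there are $\alpha_1,\alpha_2\in K_\infty$ with $Q(y)\ge\alpha_1(|y|)$ and $V(y)\le\alpha_2(|y|)$. The $K_\infty$ function $\rho(s)=\min\big(s,\tfrac14\alpha_1(\alpha_2^{-1}(s))\big)$ therefore satisfies

$$\rho(s)\le s\ \text{ for } s\ge0,\qquad 4\rho(V(y))\le Q(y)\ \text{ for } y\in\mathbb{R}^n. \tag{2.4}$$

We fix any $\rho\in K_\infty$ with these two properties.

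Given constants $\varepsilon,\Gamma,C,\kappa>0$, write $k:=\kappa+e^z$. The DADS controller of [8] is

$$u_i=-r_iw_i,\qquad \dot z=\Gamma e^{-z}(V(y)-\varepsilon)^+, \tag{2.5}$$

$$\begin{aligned} r_i&:=ks_i+Cks_i^2w_i^2+Ck^2P_i+C^3k^3P_i^2w_i^2,\\ P_i&:=|\varphi_i|^2+|A_i|^2+k^2\mu+\delta_i^2 .\end{aligned} \tag{2.6}$$

As in [8], for $D,\Theta,Z\ge0$ and $B>0$ we set

$$\chi(D,\Theta,B,Z):=\frac{mD^2+m\sigma^2+m\big((\Theta-\kappa-Z)^+\big)^2+2C\kappa\Lambda+2mB\big((B^{-1}-\kappa-Z)^+\big)^2}{4C(\kappa+Z)}. \tag{2.7}$$

The estimates involve the functions

$$\omega(s,t):=\rho^{-1}\Big(\frac{s}{1+t}\Big),\qquad \zeta:=\rho^{-1},$$

$$R(y,z,D,\Theta,B):=2\ln\left(\Big(1+\frac{\chi(D,\Theta,B,e^z)}{\rho(\varepsilon)}\Big)\sqrt{\kappa+e^z}+\sqrt{\frac{\Gamma}{4\rho(\varepsilon)}}\,(V(y)-\varepsilon)^+\right).$$

By inspection, $\omega\in KL$, $\zeta\in K_\infty$, and $R$ is continuous on $\mathbb{R}^{n+1}\times\mathbb{R}_+^2\times(0,+\infty)$.

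**Theorem 1:** *Let Assumptions (A) and (B) be satisfied, and let $\varepsilon,\Gamma,C,\kappa>0$ satisfy $2C\kappa\ge1$. Take any $(y_0,z_0)\in\mathbb{R}^n\times\mathbb{R}$, $d\in L^\infty(\mathbb{R}_+;\mathbb{R}^q)$, $\theta\in L^\infty(\mathbb{R}_+;\mathbb{R}^p)$ and $b\in L^\infty_{loc}(\mathbb{R}_+;(0,+\infty)^m)$ with*

$$B:=\min_{i=1,\dots,m}\ \inf_{t\ge0}b_i(t)>0 .$$

*Then (2.1), (2.5), (2.6) has a unique solution starting at $(y_0,z_0)$. It exists for all $t\ge0$ and satisfies*

$$\limsup_{t\to+\infty}V(y(t))\le\varepsilon, \tag{2.8}$$

$$V(y(t))\le\omega(V(y_0),t)+\zeta\big(\chi(\|d\|_\infty,\|\theta\|_\infty,B,e^{z_0})\big), \tag{2.9}$$

$$z_0\le z(t)\le\lim_{s\to+\infty}z(s)\le R(y_0,z_0,\|d\|_\infty,\|\theta\|_\infty,B). \tag{2.10}$$

**Remark 2: (a)** Theorem 1 of [8] asserts that these estimates hold for $b\in L^\infty$, with some $\omega\in KL$, $\zeta\in K_\infty$ and continuous $R$ that are independent of the initial condition and the inputs. It is therefore contained in the statement above.

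**(b)** In [8], the upper bound on $b$ supplies the uniform continuity required by Barbălat's lemma. Our proof needs only an upper bound on $\dot V$, which is why $b\in L^\infty_{loc}$ suffices.

**(c)** The control $u$ is bounded too, because it is a continuous function of the bounded state $(y,z)$.

## 3. Example: explicit bounds for the double integrator

The plant used for illustration in [8] is

$$\dot y_1=y_2,\qquad \dot y_2=\theta_1y_1+\theta_2y_2+bu+d. \tag{3.1}$$

Put $w=y_1+y_2$ and $V=(y_1^2+w^2)/2$. Then

$$\nabla Vg=w,\qquad \nabla Vf=-2V+2w^2,\qquad |\varphi|^2=y_1^2+(w-y_1)^2\le6V.$$

Hence (2.2)–(2.4) hold with $Q=2V$, $s_1\equiv2$, $\delta_1\equiv0$, $\mu\equiv3$, $\sigma=\Lambda=0$ and $\rho(s)=s/2$. For $C=\kappa=1$ and $P=|y|^2+1+3k^2$, the controller reads

$$u=-(2k+k^2P)w-(4k+k^3P^2)w^3,\qquad \dot k=\Gamma(V-\varepsilon)^+,\qquad k(0)=k_0>1 .$$

For inputs as in Theorem 1, let $M=\chi(\|d\|_\infty,\|\theta\|_\infty,B,k_0-1)$. Estimates (4.2) and (4.3) below become

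$$\sqrt{k(t)}\le\Big(1+\frac{2M}{\varepsilon}\Big)\sqrt{k_0}+\sqrt{\frac{\Gamma}{2\varepsilon}}\,(V(y_0)-\varepsilon)^+,\qquad V(y(t))\le2\max\Big(\frac{V(y_0)}{1+t},M\Big).$$

These bounds and (2.8) hold even for an unbounded coefficient such as $b(t)=0.01+t\sin^2t$. They are not meant to be sharp. In this example (4.1) gives $\dot V\le-V+M$, so the transient in fact decays exponentially.

## 4. Proofs of Main Results

The analysis of solutions is contained in one lemma about two scalar functions.

**Lemma 1:** *Let $\rho\in K_\infty$ satisfy $\rho(s)\le s$ for $s\ge0$, and let $\varepsilon,\Gamma>0$, $M\ge0$, $T\in(0,+\infty]$. Let $v:[0,T)\to\mathbb{R}_+$ and $k:[0,T)\to(0,+\infty)$ be locally absolutely continuous, with initial values $v_0,k_0$. Suppose that almost everywhere*

$$\dot v\le-2\rho(v)+M\frac{k_0}{k},\qquad \dot k=\Gamma(v-\varepsilon)^+ . \tag{4.1}$$

*Then for all $t\in[0,T)$*

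$$\sqrt{k(t)}\le\Big(1+\frac{M}{\rho(\varepsilon)}\Big)\sqrt{k_0}+\sqrt{\frac{\Gamma}{4\rho(\varepsilon)}}\,(v_0-\varepsilon)^+, \tag{4.2}$$

$$v(t)\le\rho^{-1}\Big(\max\Big(\frac{v_0}{1+t},M\Big)\Big). \tag{4.3}$$

*If $T=+\infty$, then also $\limsup_{t\to+\infty}v(t)\le\varepsilon$.*

**Proof:** Since $k$ is non-decreasing, we have $k_0/k\le\sqrt{k_0/k}\le1$. Define

$$W:=\frac{\Gamma}{4\rho(\varepsilon)}\big((v-\varepsilon)^+\big)^2+\big(\sqrt k-a\big)^2,\qquad a:=\frac{M\sqrt{k_0}}{2\rho(\varepsilon)} . \tag{4.4}$$

This is a $C^1$ function of $(v,k)$, so it is locally absolutely continuous in time. By (4.1), almost everywhere

$$2\rho(\varepsilon)\,\dot W=\dot k\,\Big(\dot v+2\rho(\varepsilon)-M\sqrt{k_0/k}\Big)\le-2\Gamma(v-\varepsilon)^+\big(\rho(v)-\rho(\varepsilon)\big)\le0 .$$

Consequently,

$$\sqrt{k(t)}\le a+\sqrt{W(0)}\le 2a+\sqrt{k_0}+\sqrt{\frac{\Gamma}{4\rho(\varepsilon)}}\,(v_0-\varepsilon)^+,$$

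which is (4.2).

Suppose that $T=+\infty$. Both $W$ and $k$ are monotone and bounded, so they converge. By (4.4), $(v-\varepsilon)^+$ converges as well. Its limit must be zero, since otherwise $\dot k=\Gamma(v-\varepsilon)^+$ would make $k$ unbounded. This proves the last assertion.

For (4.3), fix $t\in[0,T)$ and call the right-hand side $\ell$. Since $M\le\rho(\ell)$, (4.1) gives $\dot v\le-\rho(\ell)\le0$ at almost all times where $v>\ell$. If $v(\tau)\le\ell$ for some $\tau\in[0,t]$, integration from the last such $\tau$ gives $v(t)\le\ell$. Otherwise, integration from $0$ and the inequality $v_0\le(1+t)\rho(\ell)$ give

$$v(t)\le v_0-t\rho(\ell)\le\rho(\ell)\le\ell. \qquad ◁$$

It remains to verify (4.1) for the closed-loop system.

**Proof of Theorem 1:** Fix $y,z,d,\theta$ and coefficients $b_i\ge B$. Put $\eta_i:=\varphi_i'\theta+A_i'd+\sigma\delta_i$. Since $r_i\ge0$, relations (2.1), (2.2) and (2.5) give

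$$\dot V\le-Q+\sum_{i=1}^m\big(s_iw_i^2+w_i\eta_i-Br_iw_i^2\big). \tag{4.5}$$

From $|\theta|\le(|\theta|-k)^++k$ and the Cauchy–Schwarz inequality in $\mathbb{R}^4$, we get

$$|\eta_i|\le|\varphi_i|\,(|\theta|-k)^++|A_i|\,|d|+k\sqrt\mu\;\frac{|\varphi_i|}{\sqrt\mu}+|\delta_i|\,|\sigma|\le\sqrt{P_iN_i},$$

where

$$N_i:=\big((|\theta|-k)^+\big)^2+|d|^2+\frac{|\varphi_i|^2}{\mu}+\sigma^2 .$$

Hence $w_i\eta_i\le CkP_iw_i^2+N_i/(4Ck)$.

By (2.6), $r_iw_i^2$ is the sum of the values of $k(x+Cx^2)$ at $x=s_iw_i^2$ and at $x=CkP_iw_i^2$. With $h(x):=x-Bk(x+Cx^2)$, inequality (4.5) therefore yields

$$\dot V\le-Q+\sum_{i=1}^m\Big(\frac{N_i}{4Ck}+h(s_iw_i^2)+h(CkP_iw_i^2)\Big). \tag{4.6}$$

For $x\ge0$, completing the square gives

$$h(x)\le B\Big((B^{-1}-k)^+x-Ckx^2\Big)\le\frac{B\big((B^{-1}-k)^+\big)^2}{4Ck}.$$

Moreover, (2.3) and $2Ck\ge2C\kappa\ge1$ give

$$\sum_{i=1}^m\frac{|\varphi_i|^2}{4Ck\mu}\le\frac{Q+\Lambda}{4Ck}\le\frac Q2+\frac{2C\kappa\Lambda}{4Ck}.$$

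Inserting these two bounds in (4.6), and then using (2.7) and (2.4), we obtain

$$\dot V\le-\tfrac12Q+\chi(|d|,|\theta|,B,e^z)\le-2\rho(V)+\chi(|d|,|\theta|,B,e^z). \tag{4.7}$$

Now let $(y,z)$ be the maximal solution given by (F2), defined on $[0,T)$. Set

$$v(t)=V(y(t)),\qquad k(t)=\kappa+e^{z(t)},\qquad M=\chi(\|d\|_\infty,\|\theta\|_\infty,B,e^{z_0}).$$

By (2.5), $z$ is non-decreasing and $\dot k=\Gamma(v-\varepsilon)^+$. The numerator in (2.7) is non-decreasing in $D,\Theta$ and non-increasing in $Z$. Hence, almost everywhere,

$$\chi\big(|d(t)|,|\theta(t)|,B,e^{z(t)}\big)\le M\frac{k(0)}{k(t)} .$$

Thus (4.7) implies (4.1), and Lemma 1 applies.

By (4.3) and the radial unboundedness of $V$, the state $y$ is bounded. By (4.2) and $z_0\le z\le2\ln\sqrt k$, we have

$$z_0\le z(t)\le R(y_0,z_0,\|d\|_\infty,\|\theta\|_\infty,B).$$

So $T=+\infty$ by (F2), and the monotonicity of $z$ gives (2.10). Estimate (2.9) follows from (4.3), because the maximum of two non-negative numbers is at most their sum. Finally, (2.8) is the last assertion of Lemma 1. ◁
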